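# How fast can independent mechanism analysis separate bounded sources?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) approaches nonlinear blind source separation by requiring the Jacobian of the mixing function to have orthogonal columns. The resulting model is infinite-dimensional, and it has been unclear how much data is needed to recover the sources. We study noiseless, bi-Lipschitz mixings with sufficiently many bounded derivatives, and bounded sources whose densities vanish at their endpoints to known finite orders of at least two. For $n\ge3$ sources, near every mixing in an open and dense set of smooth IMA maps, the minimax error from $N$ samples has exact order $\log N/N$. Here the error is one minus the mean correlation coefficient. This is within a logarithm of linear ICA, and neither the rate nor the required smoothness depends on $n$. The main step is a Lipschitz stability estimate for the mixing in terms of the observed distribution. In contrast, near every smooth conformal mixing, and near every smooth mixing of two sources, the minimax error is larger by a power of $N$.

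## 1 Introduction

In linear independent component analysis (ICA), regular non-Gaussian sources can be recovered from $N$ samples with squared error of order $1/N$ [6]. For unrestricted nonlinear mixings, no amount of data suffices [11]. Gresele et al. [10] proposed an intermediate model, *independent mechanism analysis*, in which the influences $\partial f/\partial s_i$ of the sources are everywhere orthogonal. They showed that this excludes standard spurious solutions, and they recovered sources in experiments.

Subsequent theory has concentrated on identifiability [4, 9, 15]. Identifiability does not say whether a realistic sample contains enough information. Nonparametric estimation usually suffers from the curse of dimensionality, and passing from the distribution to the sources may amplify errors further. We therefore ask for the *statistical price of replacing a linear mixing by an IMA mixing*.

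**Motivating example.** At a cocktail party, $h_i=|\partial f/\partial s_i|$ measures how strongly the recording responds to speaker $i$. If the mixing is conformal, the relative gain $h_1/h_2$ of two speakers is unaffected by a third. For a typical IMA mixing, the third speaker modulates it. This helps: a way of confusing the first two voices that is nearly inaudible at one level of the third voice becomes audible at another.

**Our approach.** We turn this observation into a coercivity estimate for the linearised model, in the spirit of Korn's inequality. We combine it with the classical fact that orthogonal coordinate systems depend on functions of only two variables [8].

**Contributions.** All results concern the smooth, noiseless model with bounded sources specified in §2.1.

- We show that orthogonality alone does not give nearly parametric recovery. The local minimax error is at least $N^{-1+c}$, with $c>0$, at smooth conformal mixings and at smooth mixings of two sources (§3).
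- We give an explicit non-degeneracy condition that holds on a dense set of smooth IMA maps when $n\ge3$ (§4.2).
- Under this condition, we bound the error in the mixing and its Jacobian linearly by the Hellinger distance, and we recover the sources with error $O(\log N/N)$. Near every smooth mixing, the logarithm is necessary (§4.3).

## 2 Background and preliminaries

### 2.1 Independent mechanism analysis

Let $Q=[0,1]^n$. We observe independent copies of

$$x=f(s),\qquad s\sim\rho=\prod_{i=1}^n\rho_i,\qquad \rho_i(t)\propto t^{a_i}(1-t)^{b_i},$$

with known integers $2\le a_i,b_i\le a$.

The Beta form is only a normalisation. Any smooth density on a compact interval that is positive inside and vanishes to orders $a_i,b_i$ at the endpoints is the image of $\rho_i$ under a smooth diffeomorphism. Absorbing this unknown diffeomorphism into $f$ preserves orthogonality. Among integer orders, those of at least two are exactly the ones with finite Fisher information.

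Fix $K$ and an integer $r\ge2a+14$. The model $\mathcal F$ consists of all $f:Q\to\mathbb R^n$ with

$$\partial_if\cdot\partial_jf=0\quad(i\ne j),\qquad \|f\|_{W^{r,\infty}}\le K,\qquad |f(s)-f(t)|\ge|s-t|/K .$$

The first condition is the IMA principle [10]. We give $\mathcal F$ the uniform topology. It is then compact, and its topology agrees with that of $C^{r-1}$.

Let $\mathcal F^\circ$ be the set of $C^\infty$ elements that satisfy the bounds with some constant smaller than $K$. We write $P_f$ for the law of $x$, $d_H$ for the Hellinger distance, and $\Sigma$ for the finite group of symmetries of $Q$ that preserve $\rho$.

### 2.2 Measuring source recovery

As in [10], we score an unmixing $g:\mathbb R^n\to\mathbb R^n$ by its mean correlation coefficient

$$\mathrm{MCC}(g,f)=\max_{\pi}\frac1n\sum_i\big|\mathrm{corr}\big(g_{\pi(i)}(f(s)),s_i\big)\big| .$$

Here $\pi$ is a permutation and corr is the population Spearman correlation, with ties broken at random. Thus $1-\mathrm{MCC}$ is a mean squared error between ranks, and it ignores permutations and invertible monotone transformations of the sources. The minimax risk over $\mathcal U\subset\mathcal F$ is

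$$\mathfrak R_N(\mathcal U)=\inf_{\hat g}\sup_{f\in\mathcal U}\mathbb E\,[1-\mathrm{MCC}(\hat g,f)],$$

where $\hat g$ ranges over all estimators based on $N$ samples.

### 2.3 Existing guarantees

Buchholz et al. [4] prove identifiability for conformal mixings. For general IMA maps, they exclude deformations that are analytic in a parameter and trivial near the boundary. We start from the same linearised equations as they do. Ghosh et al. [9] extend the exclusion of spurious solutions to manifolds. Simon et al. [15] study identifiability for analytic maps, under an additional hypothesis relating the frames of any two maps in the class. These works give no rates.

Buchholz and Schölkopf [5] bound the MCC for mixings close to local isometries, given the exact distribution. Finite-sample analyses exist for other nonlinear ICA settings [12, 14]. We know of no earlier rate for source recovery in the full IMA class.

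## 3 Orthogonality alone is insufficient for fast recovery

Write $h_i=|\partial_if|$. Given a pair $i\ne j$, let $s'$ denote the remaining $n-2$ coordinates. All proofs are in the Appendix.

**Definition 3.1 (Resonance).** A map $f\in\mathcal F$ is *resonant* if, for some $i\ne j$ and all $(s_i,s_j)$ in a nonempty open set, $h_i/h_j$ does not depend on $s'$.

Every IMA map with $n=2$ is resonant. So are conformal maps and their element-wise reparametrisations, including the Möbius mixings used in the experiments of [10].

**Theorem 3.2 (Resonance costs a power of $N$).** *Let $n\ge2$ and let $f_0\in\mathcal F^\circ$ be resonant. There is $c>0$ such that, for every neighbourhood $\mathcal U$ of $f_0$ in $\mathcal F$ and all large $N$,*

$$\mathfrak R_N(\mathcal U)\ge N^{-1+c}.$$

The neighbourhood is taken in the whole IMA class, so the theorem does not apply to a learner who knows that the mixing is conformal.

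## 4 Nearly parametric source recovery

### 4.1 Intuition behind the rate

Perturb $f$ to $f+J_fX$, where $J_f$ is the Jacobian and $X$ is a small vector field. To first order, orthogonality is preserved when $h_i^2\partial_jX_i+h_j^2\partial_iX_j=0$ for $i\neq j$. At high frequency, the solutions are essentially sums of waves that each involve two sources.

A unit wave with frequencies $(k,l)$ in $(s_1,s_2)$ changes the log-density by roughly

$$\frac{l^2h_1/h_2-k^2h_2/h_1}{\sqrt{k^2+l^2}} .$$

At a resonant map, tuning $l/k$ to $h_2/h_1$ makes the wave nearly invisible. If $h_2/h_1$ varies with $s'$, no tuning works for all $s'$. Every wave then has Fisher information of order $k^2+l^2$. This suggests a total variance of $N^{-1}\sum_{k,l}(k^2+l^2)^{-1}$, which grows logarithmically with the frequency cutoff. A similar logarithm occurs in planar optimal matching [1].

### 4.2 Definition and prevalence of non-degenerate mixings

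**Definition 4.1 (Non-degeneracy).** Let $n\ge3$. A map $f\in\mathcal F$ is *non-degenerate* if for all $i\ne j$:

- **(N1)** for every $(s_i,s_j)\in[0,1]^2$, the ratio $h_i/h_j$ is a nonconstant function of $s'$;
- **(N2)** for almost every $(s_i,s_j)$, its gradient in $s'$ is nonzero at $s'=0$.

**Example 4.2 (Ellipsoidal coordinates).** On a compact box of ellipsoidal coordinates $u_1<\dots<u_n$, one has $h_i^2=c_i(u_i)\prod_{k\ne i}|u_i-u_k|$. Hence

$$\partial_k\log(h_i/h_j)=\tfrac12\big[(u_k-u_i)^{-1}-(u_k-u_j)^{-1}\big]\ne0,$$

so both conditions hold for every $n\ge3$.

**Proposition 4.3.** *For $n\ge3$, every element of $\mathcal F^\circ$ is a $C^\infty$ limit of non-degenerate elements of $\mathcal F^\circ$.*

### 4.3 Stability and the minimax rate

Our first main result says that fitting the distribution recovers the mixing and its Jacobian with no loss of rate. Let $\|\cdot\|$ be the $L^2(\rho)$ norm, and put $\|u\|_{H^1}^2=\|u\|^2+\|\nabla u\|^2$.

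**Theorem 4.4 (Lipschitz stability).** *Let $n\ge3$. Every non-degenerate $f_0\in\mathcal F$ has a neighbourhood $\mathcal U$ and a constant $C$ such that*

$$\min_{\sigma\in\Sigma}\|f'\circ\sigma-f\|_{H^1}\le C\,d_H(P_f,P_{f'})\qquad\text{for all }f\in\mathcal U,\ f'\in\mathcal F .$$

The competitor $f'$ is an arbitrary member of $\mathcal F$. Inserting a density estimate into this bound gives a nonparametric rate. Our second main result improves it to a nearly parametric one.

**Theorem 4.5 (Minimax rate).** *Let $n\ge3$.*

*(i) There are estimators $\tilde f,\hat g$, depending only on the sample and on $(\rho,r,K)$, with the following property. Every non-degenerate $f_0\in\mathcal F$ has a neighbourhood $\mathcal U$ and a constant $C$ such that, for $N\ge2$,*

$$\sup_{f\in\mathcal U}\mathbb E\Big[\min_{\sigma\in\Sigma}\|\tilde f-f\circ\sigma\|^2+1-\mathrm{MCC}(\hat g,f)\Big]\le C\,\frac{\log N}{N}.$$

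*(ii) For every $f_0\in\mathcal F^\circ$ there is $c>0$ such that $\mathfrak R_N(\mathcal U)\ge c\log N/N$ for every neighbourhood $\mathcal U$ of $f_0$ and all large $N$.*

Taking the union of the open neighbourhoods in (i) and using Proposition 4.3 gives the following.

**Corollary 4.6.** *For $n\ge3$, there is an open and dense set of $f_0\in\mathcal F^\circ$ such that $\mathfrak R_N(\mathcal U)\asymp\log N/N$ for all sufficiently small neighbourhoods $\mathcal U$ of $f_0$ in $\mathcal F$.*

## 5 Discussion

**Assumptions.** We use exact orthogonality, noiseless observations and bounds on derivatives. Uniform and unbounded sources are not covered. The shape of the support enters through (N2), which gives uniqueness. The control of high frequencies comes from the density, through (N1). Constants may depend on $n$ and $f_0$, and the threshold $r\ge2a+14$ has not been optimised.

**Computation.** Our estimator searches finite nets and makes one linear correction. It is not computationally efficient. Whether the regularised likelihood method of [10] attains the same rate remains open.

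**Conclusion.** In the model studied here, a generic IMA mixing of three or more sources costs exactly one logarithm relative to linear ICA. Resonant mixings cost at least a power of the sample size. Conformal benchmarks may therefore understate what IMA can achieve.

## References

1. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
2. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
3. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
4. S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
5. S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
6. A. Chen, P. Bickel. Efficient independent component analysis. *Ann. Statist.*, 2006.
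7. M. Dajczer, L. Florit, R. Tojeiro. The vectorial Ribaucour transformation for submanifolds and applications. *Trans. AMS*, 2007.
8. G. Darboux. *Leçons sur les systèmes orthogonaux et les coordonnées curvilignes*. 2nd ed., 1910.
9. S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, B. Schölkopf. Independent mechanism analysis and the manifold hypothesis. arXiv:2312.13438.
10. L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
11. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
12. Y. Jiang. Finite-sample analysis of nonlinear independent component analysis. arXiv:2604.08850.
13. Q. P. Liu, M. Mañas. Vectorial Ribaucour transformations for the Lamé equations. *J. Phys. A*, 1998.
14. Q. Lyu, X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.
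15. M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises. arXiv:2606.21385.
16. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# APPENDIX

## Overview

- Appendix A derives auxiliary facts from the classical geometry of orthogonal coordinates.
- Appendix B proves coercivity of the linearised model.
- Appendix C proves Theorems 4.4 and 4.5(i).
- Appendix D proves Proposition 4.3 and the lower bounds.

Constants in $\lesssim$ and $O(\cdot)$ may depend on $n,\rho,r,K,f_0$. We write $d(s)$ for the distance from $s$ to $\partial Q$.

## A Background on orthogonal coordinates

Put $e_i=\partial_if/h_i$, $\gamma_{ij}=\partial_j\log h_i$ and $\beta_{ij}=\partial_ih_j/h_i$. Differentiating the orthogonality relations and equating mixed derivatives gives, for distinct $i,j,k$, the classical identities [8]

$$\partial_i\partial_jf=\gamma_{ij}\partial_if+\gamma_{ji}\partial_jf,\qquad \partial_k\gamma_{ij}=\gamma_{ij}\gamma_{jk}+\gamma_{ik}\gamma_{kj}-\gamma_{ij}\gamma_{ik},\tag{1}$$

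$$\partial_je_i=\beta_{ij}e_j,\qquad\partial_k\beta_{ij}=\beta_{ik}\beta_{kj}.\tag{2}$$

**Lemma A.1.** *Let $z\in Q$, and let $w=(w_\alpha)$ be a finite family of continuous functions with index sets $I_\alpha\subset\{1,\dots,n\}$. Suppose that $|w_\alpha|\le\delta$ on $\{s:s_k=z_k\text{ for }k\notin I_\alpha\}$, and that $|\partial_kw_\alpha|\lesssim|w|+\delta$ on $Q$ for $k\notin I_\alpha$. Then $|w|\lesssim\delta$.*

*Proof.* Let $W=\max_\alpha\sup_se^{-\lambda|s-z|_1}|w_\alpha(s)|$. Integrating from the given slice along a monotone axis-parallel path gives $W\le C\delta+CW/\lambda$. Take $\lambda=2C$. ∎

The *cross* through $z$ is the union of the two-dimensional coordinate slices of $Q$ through $z$.

**Lemma A.2.** *Two $C^3$ IMA embeddings that agree on a cross are equal. The class $\mathcal F$ has $\eta$-nets in $C^2$ of log-cardinality $O(\eta^{-2/(r-3)})$. For $f,f'\in\mathcal F$,*

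$$\|f-f'\|_{C^2}\lesssim\|f-f'\|^\kappa,\qquad\kappa=\frac{r-3}{r+a+1}>\frac23.\tag{3}$$

*Proof.* Using (1), apply Lemma A.1 to the differences of $\partial_if$, with index set $\{i\}$, and of $\gamma_{ij}$, with index set $\{i,j\}$. This bounds $\|f-f'\|_{C^1(Q)}$ by the $C^2$ norms of the restrictions of $f-f'$ to the slices of a cross. The first claim follows.

Suppose now that $f,f'\in\mathcal F$ differ by $O(\delta^r)$ on a cross, with $\delta\le1$. By interpolation, those $C^2$ norms are $O(\delta^{r-2})$. Interpolating again on $Q$ gives

$$\|f-f'\|_{C^2}\lesssim\delta^{(r-2)^2/(r-1)}\le\delta^{r-3}.$$

A $W^{r,\infty}$ ball on a square is covered by $\exp(O(\delta^{-2}))$ sets of uniform diameter $\delta^r$ (Kolmogorov–Tikhomirov). This gives the nets.

For (3), average over $z\sim\rho$ to find a cross on whose slices the $L^2(\rho_i\rho_j)$ norms of $f-f'$ are $O(\|f-f'\|)$. On any square of side $\delta$ in a slice, $f-f'$ is within $O(\delta^r)$ of a polynomial of degree below $r$. On the concentric square of half the side, $\rho_i\rho_j\gtrsim\delta^{2a}$. Equivalence of norms on polynomials gives $|f-f'|\lesssim\delta^{-a-1}\|f-f'\|+\delta^r$ on the cross. Balance the two terms. ∎

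The next lemma applies Dupin's theorem that orthogonal coordinate lines are lines of curvature.

**Lemma A.3.** *If $f_0\in\mathcal F$ satisfies (N2), $f\in\mathcal F$ and $P_f=P_{f_0}$, then $f\circ\sigma=f_0$ for some $\sigma\in\Sigma$.*

*Proof.* The supports agree, so $f_0^{-1}\circ f$ is a diffeomorphism of the closed cube. Its derivative maps tangent cones onto tangent cones, so it maps faces to faces. Choose a symmetry $\sigma$ of $Q$ such that $T=f_0^{-1}\circ f\circ\sigma$ fixes $0$ and preserves each edge at $0$. Then $T$ preserves each two-dimensional face at $0$.

On the $(i,j)$ face, $f_0$ and $f\circ\sigma$ parametrise the same surface. By (1), the coordinate directions of both maps are principal directions for every normal vector. For the normal $e_k$ of $f_0$, the principal curvatures are $-\gamma_{ik}/h_k$ and $-\gamma_{jk}/h_k$. By (N2), at almost every point they differ for some $k$.

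The Jacobian of $T$ restricted to the face is therefore diagonal or antidiagonal on a dense set. It is continuous, invertible and diagonal at $0$, so it is diagonal throughout. Hence $T$ agrees on the cross through $0$ with an increasing element-wise diffeomorphism $S$. Lemma A.2 gives $f\circ\sigma=f_0\circ S$.

Now $S\circ\sigma^{-1}$ preserves $\rho$. Since $S$ preserves orders of vanishing, $\sigma\in\Sigma$. Each $S_i$ then preserves $\rho_i$, and so is the identity. ∎

## B Coercivity of the linearised model

Let $H^1$ be the completion of $C^\infty(Q)$ in the norm of §4.3, and let $D_i=\partial_i+\rho_i'/\rho_i$. For $f\in\mathcal F$, a vector field $X$ and $i\neq j$, put

$$\operatorname{div}_\rho X=\sum_iD_iX_i,\qquad\theta_{ij}=\frac{h_i}{h_j}\partial_jX_i,\qquad\varepsilon_{ij}(X)=\theta_{ij}+\theta_{ji}.$$

**Proposition B.1.** *Let $f_0$ be non-degenerate. For all $f\in\mathcal F$ near $f_0$ and all $X\in C^2(Q)$,*

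$$\|X\|_{H^1}\lesssim\|\operatorname{div}_\rho X\|+\|\varepsilon(X)\|_{H^1}.$$

### B.1 Preliminary identities

Let $E_k$ average over $s_k$, and let $\partial_k^{-1}$ take the mean-zero antiderivative in $s_k$. Thus $\partial_k^{-1}\partial_k=I-E_k$.

A unimodal density on an interval of length $b$, with distribution function $F$, is at least $\min(F,1-F)/b$. Consequently $\partial^{-1}$ has norm at most $2b$ on the corresponding $L^p$ spaces. Applying this in dyadic cells, the conditional expectation $E^{(\ell)}$ on the grid of mesh $2^{-\ell}$ satisfies

$$\|u-E^{(\ell)}u\|\lesssim2^{-\ell}\|\nabla u\|.\tag{4}$$

The same holds for any product of log-concave densities on $Q$. In particular, $H^1$ embeds compactly in $L^2(\rho)$.

Since all orders of vanishing exceed one, Hardy's inequality gives $\|u/d\|\lesssim\|u\|_{H^1}$. So $D_i:H^1\to L^2(\rho)$ is bounded. For $C^2$ functions, integration by parts gives

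$$\langle D_iu,D_jv\rangle=\langle\partial_ju,\partial_iv\rangle\quad(i\ne j),\qquad\|D_iu\|^2=\|\partial_iu\|^2-\int(\log\rho_i)''u^2\rho\ge\|\partial_iu\|^2.\tag{5}$$

Put $\omega_{ij}=h_i^2\partial_jX_i$. Equality of the mixed derivatives of $X_i$ reads

$$\partial_k\omega_{ij}-\partial_j\omega_{ik}=2\gamma_{ik}\omega_{ij}-2\gamma_{ij}\omega_{ik}.$$

Add the versions for $(i,j,k)$ and $(j,k,i)$, subtract the one for $(k,i,j)$, and use $\omega_{ij}+\omega_{ji}=h_ih_j\varepsilon_{ij}$. For distinct $i,j,k$ this gives

$$\partial_k\theta_{ij}=\frac{h_k}{h_i}\Big(\partial_i\log\frac{h_j}{h_k}\Big)\theta_{jk}+\frac{h_k}{h_j}\Big(\partial_j\log\frac{h_i}{h_k}\Big)\theta_{ki}+O(|\varepsilon|+|\nabla\varepsilon|).\tag{6}$$

Up to $\varepsilon$, the functions $\theta_{jk}$ and $\theta_{ki}$ are multiples of $\partial_kX_j$ and $\partial_kX_i$. So there are bounded continuous coefficient vectors $b,b'$ with

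$$(I-E_k)\theta_{ij}=(I-E_k)(b\cdot X)+\partial_k^{-1}\big(b'\cdot X+O(|\varepsilon|+|\nabla\varepsilon|)\big).$$

Let $E'$ average over all of $s'$, and put $\Theta_{ij}=E'\theta_{ij}$. Telescoping over $k$ yields

$$\theta_{ij}=\Theta_{ij}(s_i,s_j)+R_{ij},\qquad\|R_{ij}\|\lesssim\|X\|+\|\varepsilon\|_{H^1}.\tag{7}$$

These identities also hold for $X\in H^1$ with $\varepsilon=0$, with (6) read in the sense of distributions. In that case the formula for $R_{ij}$ shows that it lies in $L^p(\rho)$, or is continuous on $Q$, whenever $X$ has the same property.

### B.2 The estimate up to a compact term

**Lemma B.2.** *If $f_0$ satisfies (N1), then for $f$ near $f_0$ and $X\in C^2(Q)$,*

$$\|X\|_{H^1}\lesssim\mathcal N:=\|\operatorname{div}_\rho X\|+\|\varepsilon\|_{H^1}+\|X\|.$$

*Proof.* Consider the pair $(1,2)$, and put $m=h_2/h_1$ and $\Theta=\Theta_{12}$. By (N1), for each $(s_1,s_2)$ the functions $m$ and $1/m$ of $s'$ are linearly independent. By compactness, their Gram matrix is uniformly invertible for $f$ near $f_0$. Their dual basis consists of functions $w,\tilde w$, bounded in $C^2$, with

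$$E'[wm]=1,\quad E'[w/m]=0,\qquad E'[\tilde wm]=0,\quad E'[\tilde w/m]=1.$$

Put $U=E'[wX_1]$ and $V=E'[wX_2]$, and define $\tilde U,\tilde V$ in the same way from $\tilde w$. We have $\partial_2X_1=m\theta_{12}$ and $\partial_1X_2=(\varepsilon_{12}-\theta_{12})/m$. Integrating by parts in $s'$ gives

$$D_1U+D_2V=E'[w\operatorname{div}_\rho X+\nabla w\cdot X].$$

Together with (7), these identities give

$$\begin{aligned}\partial_2U&\approx\Theta,&\partial_1V&\approx0,&D_1U+D_2V&\approx0,\\ \partial_2\tilde U&\approx0,&\partial_1\tilde V&\approx-\Theta,&D_1\tilde U+D_2\tilde V&\approx0,\end{aligned}\tag{8}$$

where $\approx$ means that the difference has norm $O(\mathcal N)$.

Let $\Delta=\mathcal N(\mathcal N+\|\Theta\|)$. By (5),

$$\|D_1U\|^2+\|D_2V\|^2=\|D_1U+D_2V\|^2-2\langle\partial_2U,\partial_1V\rangle\lesssim\Delta.$$

Likewise $\|D_2\tilde V\|^2\lesssim\Delta$. Using (5) once more,

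$$\|\Theta\|^2=-\langle\partial_2U,\partial_1\tilde V\rangle+O(\Delta)=-\langle D_1U,D_2\tilde V\rangle+O(\Delta)\lesssim\Delta.$$

Hence $\|\Theta\|\lesssim\mathcal N$. The same holds for every pair, so (7) gives $\|\partial_jX_i\|\lesssim\mathcal N$ for $i\ne j$. Finally, (5) gives

$$\sum_i\|\partial_iX_i\|^2\le\|\operatorname{div}_\rho X\|^2-\sum_{i\ne j}\langle\partial_jX_i,\partial_iX_j\rangle\lesssim\mathcal N^2.\qquad∎$$

### B.3 Triviality of the kernel

**Lemma B.3.** *Let $f$ be non-degenerate. If $X\in H^1$ satisfies $\varepsilon(X)=0$ and $\operatorname{div}_\rho X=0$, then $X=0$.*

*Proof. Step 1: continuity up to the boundary.* We use the Calderón–Zygmund theorem in the following form. Let $\mathcal L$ be a homogeneous first-order operator with constant coefficients whose symbol is injective at each nonzero real frequency. If $1<p<\infty$ and $u,\mathcal Lu\in L^p_{\rm loc}$, then $u\in W^{1,p}_{\rm loc}$.

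We work on $[0,1)^n$. The analogous charts at the other corners cover the rest of $Q$. Substitute $s_i=|y_i|$, with $y_i$ in the open unit ball of $\mathbb R^{a_i+1}$. Lebesgue measure in $y$ then corresponds to $\rho$, up to locally bounded positive factors.

Lift $X_i$ to the radial field $\mathbf X_i=X_i\,y_i/|y_i|$. Lift $U,\tilde U$ in the same way in the first factor, and $V,\tilde V$ in the second. By Hardy's inequality, the lifts lie in $W^{1,2}_{\rm loc}$. The lift of $u$ in factor $i$ is curl-free in $y_i$, and its divergence in $y_i$ is locally $D_iu+O(|u|)$.

Suppose $X\in L^p(\rho)$ with $2\le p<\infty$. Then (8) holds with errors in $L^p$. So the four curls vanish, and the following lie in $L^p_{\rm loc}$:

$$\nabla_1\mathbf V,\quad\operatorname{div}_1\mathbf U+\operatorname{div}_2\mathbf V,\quad\nabla_2\mathbf U+(\nabla_1\tilde{\mathbf V})^\top,\quad\operatorname{div}_1\tilde{\mathbf U}+\operatorname{div}_2\tilde{\mathbf V},\quad\nabla_2\tilde{\mathbf U}.$$

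This system, including the curls, has injective symbol. At a frequency $(\xi_1,\xi_2)$ with $\xi_1\ne0$, reading from left to right forces $\mathbf V,\mathbf U,\tilde{\mathbf V},\tilde{\mathbf U}$ to vanish in turn. If $\xi_2\ne0$, read from right to left.

Thus $\partial_2U\in L^p(\rho)$. By (8) and (7), $\theta_{12}\in L^p(\rho)$, and similarly for every pair. The full field $\mathbf X$ now has divergence and curl in $L^p_{\rm loc}$, so it lies in $W^{1,p}_{\rm loc}$.

Sobolev embedding lowers $1/p$ by a fixed amount. Starting from $p=2$, finitely many repetitions show that $\mathbf X$ is continuous. Hence $X$ is continuous on $Q$. Since $\mathbf X_k$ is odd in $y_k$, we also get $X_k=0$ on $\{s_k=0\}$.

*Step 2: vanishing.* Apply (6) to $\partial_j\theta_{ki}$, and substitute $\theta_{ki}=(h_k/h_i)\partial_iX_k$ and $\theta_{jk}=-(h_k/h_j)\partial_jX_k$. This gives

$$\big(\partial_k\log(h_i/h_j)\big)(\Theta_{ij}+R_{ij})=\mathcal DX_k,$$

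where $\mathcal D$ is a second-order operator that differentiates only in $s_i,s_j$.

Integrate against a smooth compactly supported function of the variables other than $s_k$. Both sides are then continuous in $s_k$, because $X$ and $R_{ij}$ are continuous. The right side vanishes at $s_k=0$. So the product on the left vanishes almost everywhere on $\{s_k=0\}$.

By continuity in $s'$, the product vanishes at $s'=0$ for almost every $(s_i,s_j)$ and every $k\ne i,j$. Condition (N2) now gives $\Theta_{ij}=-R_{ij}|_{s'=0}$ almost everywhere. Thus $\theta_{ij}$ is continuous and vanishes on $\{s'=0\}$. Lemma A.1, applied to (6), gives $\theta=0$.

Each $X_i$ therefore depends only on $s_i$. The terms of $\sum_iD_iX_i=0$ have mean zero and depend on different variables, so each vanishes. Then $\rho_iX_i$ is constant, and boundedness of $X_i$ forces $X_i=0$. ∎

*Proof of Proposition B.1.* If it fails, there are $f_t\to f_0$ and fields $X^t$ with $\|X^t\|_{H^1}=1$ for which the right side tends to zero. A subsequence converges weakly in $H^1$ and strongly in $L^2(\rho)$. Its limit is nonzero by Lemma B.2 and zero by Lemma B.3. ∎

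## C Proofs of stability and of the upper bound

### C.1 Linearisation

**Lemma C.1.** *There is $C_0$, depending only on $(n,\rho,r,K)$, such that the following holds for small $\eta>0$. Let $f,f'\in\mathcal F$ satisfy $\|f-f'\|_{C^2}\le\eta$, and put $X=J_f^{-1}(f'-f)$ and $Q_\eta=\{d\ge C_0\eta\}$. Let $q$ be the density on $Q_\eta$ of the pullback of $P_{f'}$ by $f$, and put $v=\mathbf 1_{Q_\eta}(1-q/\rho)$. Then $q\le2\rho$ on $Q_\eta$, and*

$$\|\varepsilon(X)\|_{C^1}\lesssim\eta^2,\qquad\|v-\operatorname{div}_\rho X\|\lesssim\eta^{3/2},\qquad\|v\|\lesssim d_H(P_f,P_{f'})\lesssim\|v\|+\eta^{3/2}.$$

*In particular, $d_H(P_f,P_{f'})\lesssim\eta$.*

*Proof.* Orthogonality for both maps gives $h_ih_j\varepsilon_{ij}=-\partial_i(f'-f)\cdot\partial_j(f'-f)$. This proves the first bound.

For large $C_0$, the bi-Lipschitz bound and invariance of domain show that $T=f'^{-1}\circ f$ is defined on $Q_\eta$ and moves points by $O(\eta)$, with a constant independent of $C_0$. Expanding $f'\circ T=f$ and its derivative gives

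$$T=\mathrm{id}-X+O(\eta^2),\qquad J_T=I-J_X+O(\eta^2).$$

Since $q=(\rho\circ T)\det J_T$, we obtain $\rho/2\le q\le2\rho$ and $v=\operatorname{div}_\rho X+O(\eta^2/d^2)$ on $Q_\eta$. Outside $Q_\eta$, we have $|\operatorname{div}_\rho X|\lesssim\eta/d$. As each $\rho_i$ vanishes at least quadratically,

$$\|v-\operatorname{div}_\rho X\|^2\lesssim\eta^4\int_\eta^1t^{-2}dt+\eta^2\int_0^{C_0\eta}dt\lesssim\eta^3.$$

The contribution of $f(Q_\eta)$ to $d_H^2$ is comparable to $\|v\|^2$. Exchanging $f$ and $f'$ shows that $f'(Q_{2\eta})\subset f(Q_\eta)$, so the complement has mass $O(\eta^3)$ under both laws. ∎

### C.2 Proof of Theorem 4.4

Let $f\neq f'$ be near $f_0$, and take $\eta=\|f-f'\|_{C^2}$. Proposition B.1, Lemma C.1 and (3) give

$$\|X\|_{H^1}\lesssim d_H(P_f,P_{f'})+\|X\|^{3\kappa/2}.$$

Since $3\kappa/2>1$, the last term can be absorbed. This proves the bound for $f,f'$ in a small open neighbourhood $\mathcal U_1$ of $f_0$.

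The maps $f'$ with $f'\circ\sigma\notin\mathcal U_1$ for all $\sigma\in\Sigma$ form a compact set. By Lemma A.3 and continuity, their laws are at distance at least $2c>0$ from $P_{f_0}$. Take $\mathcal U=\{f\in\mathcal U_1:d_H(P_f,P_{f_0})<c\}$. For $f\in\mathcal U$ and these $f'$, the bound holds because $d_H(P_f,P_{f'})\ge c$ and $\mathcal F$ is bounded. ∎

### C.3 Reduction to functions of two variables

Let $\mu$ be the product probability density proportional to $\rho(s)e^{-\lambda|s|^2/2}$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto sums of functions of at most two coordinates, acting componentwise.

**Lemma C.2.** *For a sufficiently large fixed $\lambda$, all $f\in\mathcal F$ and all $X\in C^2(Q)$,*

$$\|X\|\lesssim\|\Pi X\|+\|\varepsilon(X)\|_{H^1}.$$

*Proof.* In this proof, $E_j$ and $\partial_j^{-1}$ refer to $\mu$. Each factor of $\mu$ has $(-\log\mu_j)''\ge\lambda$. The Brascamp–Lieb inequality [3] therefore gives $\|\partial_j^{-1}\|\le\lambda^{-1/2}$ on $L^2(\mu)$.

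For distinct $i,j,k$, equation (6) expresses $\partial_j\partial_kX_i$ through $\partial_jX_i$, $\partial_kX_i$, $\partial_kX_j$ and $\varepsilon$. Hence

$$\partial_j\partial_kX_i=\partial_j(b\cdot X)+\partial_k(b'\cdot X)+b''\cdot X+O(|\varepsilon|+|\nabla\varepsilon|),$$

with coefficients bounded independently of $\lambda$. Applying $\partial_j^{-1}\partial_k^{-1}$ gives, for $\lambda\ge1$,

$$\|(I-E_j)(I-E_k)X_i\|_\mu\le C\lambda^{-1/2}\|X\|_\mu+C_\lambda\|\varepsilon\|_{H^1}.$$

In the orthogonal Hoeffding decomposition of $X_i$, every term removed by $\Pi$ involves at least two coordinates other than $i$. Summing over $j,k$ gives the same bound for $\|(I-\Pi)X\|_\mu$, with a larger $C$. Choose $\lambda$ so that $C\lambda^{-1/2}\le1/2$. The norms of $L^2(\mu)$ and $L^2(\rho)$ are then equivalent with fixed constants. ∎

### C.4 Proof of Theorem 4.5(i)

The losses are bounded, so we may assume that $N$ is large and discard an event of probability $1/N$. Split the sample into two halves, and put $\eta=N^{-1/3}$.

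*Step 1: a preliminary estimate.* We use the Le Cam–Birgé theorem [2]. Suppose that a finite family of laws has log-cardinality at most $N\delta^2$, where $N\delta^2\ge1$, and contains a law within Hellinger distance $\delta$ of the truth. Then a selection rule based on $\lfloor N/2\rfloor$ samples has Hellinger error $O(\delta)$ with probability at least $1-e^{-N\delta^2}$.

By Lemmas A.2 and C.1, this applies to a net of $\mathcal F$ with $\delta\asymp N^{-(r-3)/(2r-4)}$. Call the selected map $\hat f$. Theorem 4.4 and (3) give $\|f\circ\sigma-\hat f\|_{C^2}\lesssim\delta^\kappa$ for some $\sigma\in\Sigma$. Moreover,

$$\frac{\kappa(r-3)}{2r-4}>\frac{r-4}{2(r+a+1)}\ge\frac13.$$

The losses and Proposition B.1 are invariant under $\Sigma$. After shrinking $\mathcal U$, we may therefore assume that $\|f-\hat f\|_{C^2}\le\eta$ and that Proposition B.1 holds at $\hat f$.

Condition on the first half of the sample. From now on $\hat f$ is the base point, and $X_{f'}=J_{\hat f}^{-1}(f'-\hat f)$.

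*Step 2: a linear correction.* By Proposition B.1, the map $X\mapsto(\operatorname{div}_\rho X,\varepsilon(X))$ has an inverse on its range that is bounded from $L^2(\rho)\oplus H^1$ to $H^1$. Extend this inverse by continuity, and by zero on the orthogonal complement of the range. Let $L:L^2(\rho)\to H^1$ be its first block. This operator depends only on $\hat f$. If no bounded inverse exists, the estimator returns $\hat f$.

Take $v$ from Lemma C.1 for the pair $(\hat f,f)$. Then

$$\|X_f-Lv\|_{H^1}\lesssim\eta^{3/2}=N^{-1/2}.\tag{9}$$

For $u\in L^2(\rho)$, the variable

$$\int_{Q_\eta}u\rho-\mathbf 1_{\hat f(Q_\eta)}(x)\,u(\hat f^{-1}(x))$$

has mean $\langle u,v\rangle$ and variance at most $2\|u\|^2$. Averaging it over the second half of the sample estimates $\langle u,v\rangle$ without bias and with variance $O(\|u\|^2/N)$.

Let $\Pi_j=\Pi E^{(j)}$, with the dyadic expectation taken under $\mu$. The two factors commute, so the $\Pi_j$ are nested orthogonal projections of rank $O(4^j)$. By (4), $(\Pi_j-\Pi_{j-1})L$ has operator norm $O(2^{-j})$. The Hilbert–Schmidt norm from $L^2(\rho)$ to $L^2(\mu)$ thus satisfies

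$$\|\Pi_\ell L\|_{\rm HS}^2\lesssim1+\sum_{j=1}^\ell4^j\,4^{-j}=1+\ell.$$

Choose $2^\ell\asymp\sqrt N$. Estimate each coefficient of $\Pi_\ell Lv$, in an orthonormal basis of the range of $\Pi_\ell$, as above. Call the resulting field $\hat Y$. Its total variance is $O((1+\ell)/N)$. With (4) and (9), we obtain

$$\mathbb E\|\hat Y-\Pi X_f\|^2\lesssim\log N/N.$$

*Step 3: return to the model.* Take a finite $N^{-1}$-net, in the uniform norm, of $\{f'\in\mathcal F:\|f'-\hat f\|_{C^2}\le\eta\}$. Let $\tilde f$ minimise $\|\Pi X_{f'}-\hat Y\|$ over this net. Then

$$\|\Pi(X_{\tilde f}-X_f)\|\le2\|\hat Y-\Pi X_f\|+O(1/N).$$

Lemma C.1 gives $\|\varepsilon(X_{\tilde f}-X_f)\|_{H^1}\lesssim\eta^2$. By Lemma C.2, $\mathbb E\|\tilde f-f\|^2\lesssim\log N/N$.

*Step 4: the sources.* Extend each coordinate of $\tilde f^{-1}$ to a $K$-Lipschitz function on $\mathbb R^n$, and call the result $\hat g$. Then $\hat s=\hat g(f(s))$ satisfies $|\hat s-s|\lesssim|f(s)-\tilde f(s)|$.

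Let $F_i$ be the distribution function of $\rho_i$, and let $\xi_i$ be the uniformly distributed rank of $\hat s_i$. The pair $(F_i(\hat s_i),\xi_i)$ is monotonically coupled, and monotone couplings minimise squared distance. Since $F_i(s_i)$ is also uniform,

$$\|\xi_i-F_i(s_i)\|\le2\|F_i(\hat s_i)-F_i(s_i)\|\lesssim\|\tilde f-f\|.$$

The Spearman correlation equals $1-6\|\xi_i-F_i(s_i)\|^2$, which completes the proof. ∎

## D Proofs of density and of the lower bounds

Throughout this appendix, the base map is $f=f_0\in\mathcal F^\circ$.

### D.1 Exact perturbations

Call $\varphi$ a *potential* if the functions $\psi_i=\partial_i\varphi/h_i$ satisfy

$$\partial_j\psi_i=\beta_{ij}\psi_j\qquad(i\ne j).\tag{10}$$

By Darboux's existence theorem [8, Livre III, Ch. I], this system has a unique smooth solution with arbitrary smooth values of each $\psi_i$ on the $i$-th axis. Its compatibility conditions are (2), and the solution exists on all of $Q$ because the system is linear. Every solution comes from a potential, since (10) makes $\sum_ih_i\psi_i\,ds_i$ closed.

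**Lemma D.1.** *Let $u$ be smooth on $[0,1]$, with antiderivative $\bar u$. For each $i$ there is a potential $\varphi$ with*

$$\|\varphi-h_iu(s_i)\|_{C^p}\le C_p\|\bar u\|_{C^p}\qquad\text{for all }p\ge0.$$

*Proof.* Take $i=1$. By (2), the form $\sum_{j\ge2}\beta_{1j}\beta_{j1}ds_j$ is closed on each slice of constant $s_1$. So there is a smooth $b$ with $\partial_jb=\beta_{1j}\beta_{j1}$ for $j\ge2$. Put

$$\psi_1^0=u'+bu,\qquad\psi_j^0=\beta_{j1}u+(\beta_{j1}b-\partial_1\beta_{j1})\bar u\quad(j\ge2).$$

Substitution shows that $\psi^0$ satisfies (10) up to fixed smooth multiples of $\bar u$.

Let $\psi$ be the exact solution with the same axis data, and put $w=\psi-\psi^0$. Lemma A.1 gives $\|w\|_{C^p}\lesssim\|\bar u\|_{C^p}$ for $p=0$. For higher $p$ we use induction. The equations reduce any derivative of $w_i$ containing some $\partial_j$, $j\ne i$, to lower order. The remaining derivative $\partial_i^pw_i$ is then bounded by integrating the differentiated equations from the $i$-th axis, where it vanishes.

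For the corresponding potential, the gradient of $\varphi-h_1u-(h_1b-\partial_1h_1)\bar u$ is $O(\|\bar u\|_{C^p})$ in $C^p$. Normalise this difference to vanish at $0$. ∎

For two potentials, define the vector field

$$Z[\varphi,\tilde\varphi]_i=h_i^{-2}(\tilde\varphi\,\partial_i\varphi-\varphi\,\partial_i\tilde\varphi).$$

The following construction is the vectorial Ribaucour transformation [7, 13].

**Lemma D.2.** *Given finitely many potentials $\varphi_\alpha$, there are IMA maps $f_A$, depending smoothly on a small skew-symmetric matrix $A$, with*

$$f_A=f+J_f\sum_{\alpha<\beta}A_{\beta\alpha}Z[\varphi_\alpha,\varphi_\beta]+O(|A|^2).$$

*If the number of potentials and their $C^{r+3}$ norms are at most $\Lambda\ge2$, then the remainder has $C^r$ norm at most $\Lambda^C|A|^2$ for $|A|\le\Lambda^{-C}$.*

*Proof.* Let $\varphi$ be the column vector of potentials. Let $G$ have one column $\sum_i\psi_ie_i$ for each potential, so that $\partial_i\varphi=G^\top\partial_if$. By (2) and (10), $\partial_iG=(\partial_if)\lambda_i^\top$ for some vectors $\lambda_i(s)$.

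It follows that $G^\top dG$ is closed. Choose a primitive $\Omega$ with $\Omega(0)=\frac12G^\top G(0)$. Then $\Omega+\Omega^\top=G^\top G$. Put

$$W=(I+A\Omega)^{-1}A,\qquad f_A=f-GW\varphi.$$

We have $dW=-WG^\top(dG)W$ and $W+W^\top=W^\top G^\top GW$. The first identity gives

$$\partial_if_A=(1-\lambda_i^\top W\varphi)\,(I-GWG^\top)\,\partial_if.$$

The second says that $I-GWG^\top$ is orthogonal. Hence $f_A$ is an IMA map. The expansion and the bound follow from the Neumann series for $W$. ∎

### D.2 Proof of Proposition 4.3

For each pair $i\ne j$, fix a third index $k$ and put $\Gamma=\partial_k\log(h_i/h_j)$. Given $(s_i,s_j)$, consider the three points with $s_k\in\{0,\frac12,1\}$ and all remaining coordinates zero.

Fix $(s_i^*,s_j^*)$ and one of the three values $s_k^*$. Take potentials from Lemma D.1 for

$$u(s_i)=\cos M(s_i-s_i^*),\qquad v(s_k)=\chi(s_k)\sin M(s_k-s_k^*),$$

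where $\chi=1$ near $s_k^*$ and $\chi=0$ near the other two values. The resulting field $Z$ is $O(M^{p+1})$ in $C^p$, while $Z_j$ and $Z_i-(h_k/h_i)u'v$ are $O(M^p)$ in $C^p$.

The first variation of $\log h_i$ along $J_fZ$ is $\partial_iZ_i+Z\cdot\nabla\log h_i$. So the first variation of $\Gamma$ is

$$(h_k/h_i)\,u''v'+O(M^2).$$

This has order $M^3$ at the chosen point and is $O(M^2)$ at the other two. For large $M$, the three choices of $s_k^*$ therefore give linearly independent variations of the three values of $\Gamma$.

By compactness, finitely many potentials suffice for all pairs and all $(s_i,s_j)$. For small $A$, the map from $A$ to the three values of $\Gamma$ for $f_A$ is then a submersion.

The set of $(A,s_i,s_j)$ where all three values vanish has codimension three, so its projection to the $A$ variables is null. This gives (N1) for almost every $A$. The set where the value at $s'=0$ vanishes is null, so Fubini's theorem gives (N2) for almost every $A$. Let $A\to0$ through such matrices. ∎

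### D.3 Wave packets

Fix a compact rectangle $\mathcal R\subset(0,1)^2$ with nonempty interior, and put $B=\mathcal R\times[\frac14,\frac34]^{n-2}$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[\frac14,\frac34]$.

A *packet* $\alpha$ consists of a grid interval $[j\delta,(j+1)\delta]$ and a frequency $k\in(4\pi/\delta)\mathbb N$. Put

$$u_\alpha(t)=\delta^{-1/2}\chi(t/\delta-j)\sin kt.$$

A *mode* $\nu=(\alpha,\beta)$ is a pair of packets whose intervals have their product inside $\mathcal R$, and whose frequencies satisfy $k\asymp l$ and $M\lesssim k\le M^2$. We assume that $\delta<1$ and that $\delta M$ is large.

Lemma D.1 gives potentials $\varphi_\alpha$ and $\tilde\varphi_\beta$ with

$$\|\varphi_\alpha-h_1u_\alpha(s_1)\|_{C^p}\lesssim\delta^{-1/2}k^{p-1},\qquad\|\tilde\varphi_\beta-h_2u_\beta(s_2)\|_{C^p}\lesssim\delta^{-1/2}l^{p-1}.\tag{11}$$

Put $Z_\nu=k^{-1}Z[\varphi_\alpha,\tilde\varphi_\beta]$ and $m=h_2/h_1$.

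**Lemma D.3.** *(i) For all coefficients $t_\nu$, we have $\|\sum_\nu t_\nu Z_\nu\|_{L^2(B)}^2\gtrsim\sum_\nu t_\nu^2$.*

*(ii) Up to an error of norm $O(1/\delta)$, we have $\operatorname{div}_\rho Z_\nu=k^{-1}(l^2/m-k^2m)\,u_\alpha u_\beta$.*

*Proof.* (i) Restrict to the part of $B$ where $s_1$ and $s_2$ lie in the middle halves of grid intervals. There, each of the families $(u_\alpha)$ and $(u_\alpha'/k)$ is orthogonal, with norms of order one. The leading term of the first component of $\sum t_\nu Z_\nu$ is $m\sum t_\nu(u_\alpha'/k)u_\beta$, which has norm $\gtrsim|t|$.

Put $\epsilon_\alpha=\delta^{-1/2}/k$ and $\epsilon_\beta=\delta^{-1/2}/l$. Summing over positions and frequencies gives $\sum\epsilon_\alpha^2+\sum\epsilon_\beta^2\lesssim1/(\delta M)$.

By (11), each remaining term is a bounded scalar times a product of a factor indexed by $\alpha$ and a factor indexed by $\beta$. At least one factor is uniformly $O(\epsilon_\alpha)$ or $O(\epsilon_\beta)$. The other is either small in the same sense, or is a fixed bounded function times a member of one of the orthogonal families. Use orthogonality in the latter index and Cauchy–Schwarz in each small one. The total error is $O((\delta M)^{-1/2}|t|)$, which can be absorbed.

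(ii) Let $\Phi_\alpha(s_1)$ equal $1+\delta^{-1/2}$ on the interval of $\alpha$ and $1$ elsewhere. By (11),

$$|\varphi_\alpha|+k^{-1}|\nabla\varphi_\alpha|\lesssim\Phi_\alpha,\qquad\partial_i^2\varphi_\alpha=-\mathbf 1_{i=1}k^2h_1u_\alpha+O(k\Phi_\alpha/\delta),$$

and similarly for $\tilde\varphi_\beta$. Insert these bounds and (11) into

$$\operatorname{div}_\rho Z_\nu=k^{-1}\sum_ih_i^{-2}(\tilde\varphi_\beta\partial_i^2\varphi_\alpha-\varphi_\alpha\partial_i^2\tilde\varphi_\beta)+O(|Z_\nu|/d).$$

This gives the stated main term, with pointwise error $O((1/\delta+1/d)\Phi_\alpha\Phi_\beta)$. Finally, $\|\Phi_\alpha\Phi_\beta/d\|\lesssim1$, because $1/d\in L^2(\rho)$ and the packet intervals stay away from the endpoints. ∎

### D.4 Proofs of Theorems 4.5(ii) and 3.2

Let $M=N^\zeta$, where $\zeta>0$ is small and fixed. Take a set of modes and numbers $1\le\Lambda_\nu\le M^2$ with $\|\operatorname{div}_\rho Z_\nu\|\lesssim\Lambda_\nu$. We claim that, for large $N$,

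$$\mathfrak R_N(\mathcal U)+\frac1N\gtrsim\frac1N\sum_\nu\Lambda_\nu^{-2}.\tag{12}$$

*Hypotheses.* Put $t_\nu=c_0/(\sqrt N\Lambda_\nu)$. For a vector of signs $\tau$, put $Z^\tau=\sum_\nu\tau_\nu t_\nu Z_\nu$. The number of potentials and their norms are polynomial in $M$, so Lemma D.2 gives IMA maps

$$f_\tau=f_0+J_{f_0}Z^\tau+O_{C^r}(M^C/N).$$

For small $\zeta$, these converge to $f_0$ in $C^r$, uniformly in $\tau$. Since $f_0\in\mathcal F^\circ$, they lie in $\mathcal U$ for large $N$.

If $\tau$ and $\tau'$ differ only at $\nu$, Lemma C.1 at $f_\tau$ gives

$$d_H(P_{f_\tau},P_{f_{\tau'}})\lesssim t_\nu\Lambda_\nu+M^CN^{-3/4}\lesssim c_0/\sqrt N.$$

For small $c_0$, the corresponding laws of $2N$ samples are within total variation $1/2$. Assouad's lemma [16] then shows that every estimator $\hat\tau$ satisfies

$$\max_\tau\mathbb E\sum_\nu t_\nu^2\mathbf 1\{\hat\tau_\nu\ne\tau_\nu\}\ge\frac14\sum_\nu t_\nu^2.\tag{13}$$

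*Reduction from source recovery.* Let $F=(F_1,\dots,F_n)$ be the element-wise distribution function of $\rho$, and put $y_\tau=F\circ f_\tau^{-1}$. On $B$,

$$y_\tau\circ f_0=F\circ(\mathrm{id}-Z^\tau)+O(M^C/N).$$

Define the pseudometric $\operatorname{dist}(y,y')=\min_\sigma\|\sigma\circ y-y'\|_{L^2(f_0(B))}$, where $\sigma$ runs over all symmetries of the cube. All the $y_\tau$ converge to $F\circ f_0^{-1}$, so between two of them the minimum is attained at the identity. Lemma D.3(i) gives

$$\operatorname{dist}(y_\tau,y_{\tau'})^2\gtrsim\sum_\nu t_\nu^2\mathbf 1\{\tau_\nu\ne\tau_\nu'\},\tag{14}$$

because $M^C/N$ is negligible compared with each $t_\nu$.

Given an estimator $\hat g$ based on $N$ samples, use $N$ more samples to replace each component by its empirical mid-rank. Call the result $\hat y$. At every point, the empirical mid-rank is unbiased for the population mid-rank and has variance at most $1/N$. The population mid-rank is the average of the randomised rank over tie-breaking.

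The densities of all $P_{f_\tau}$ are bounded below on $f_0(B)$. Jensen's inequality and the formula for the Spearman correlation therefore give

$$\mathbb E\operatorname{dist}(\hat y,y_\tau)^2\lesssim\mathbb E[1-\mathrm{MCC}(\hat g,f_\tau)]+1/N.$$

Let $\hat\tau$ minimise $\operatorname{dist}(\hat y,y_{\hat\tau})$. The triangle inequality, (13) and (14) prove (12).

*Proof of Theorem 4.5(ii).* Fix $\delta$ and one grid square inside $\mathcal R$. Use all modes on this square with $M\le l\le k\le2l\le M^2$. By Lemma D.3(ii), we may take $\Lambda_\nu=k$. Then $\sum_\nu\Lambda_\nu^{-2}\gtrsim\log M$, and (12) gives $\mathfrak R_N(\mathcal U)\gtrsim\log N/N$. ∎

*Proof of Theorem 3.2.* Relabel the resonant pair as $(1,2)$, and choose $\mathcal R$ inside the open set where $m$ does not depend on $s'$. Put $\delta=M^{-1/2}$.

For each grid square in $\mathcal R$ and each admissible $k\in[M,2M]$, let $l$ be an admissible frequency closest to $k$ times the value of $m$ at the centre of the square. This gives of order $\delta^{-2}\cdot\delta M=M^{3/2}$ modes.

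On the support of $u_\alpha u_\beta$, we have $|l-km|\lesssim1/\delta+k\delta\lesssim M^{1/2}$. By Lemma D.3(ii), we may take $\Lambda_\nu=M^{1/2}$. Then (12) gives

$$\mathfrak R_N(\mathcal U)\gtrsim M^{1/2}/N=N^{-1+\zeta/2}.$$

Any $c\in(0,\zeta/2)$ proves the theorem. ∎
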